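\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{How Much Generally-Occurring Model Change Can Counterfactual Explanations Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tolerance to Generally-Occurring Model Change}
\institute{}
\maketitle

\begin{abstract}
A counterfactual explanation tells a rejected applicant what to change, and it is useful only if it stays valid after the model is updated. Xu and Wu introduced Generally-Occurring Model Change, in which two Lipschitz models are close in $L^2$ of the data distribution, and asked whether the factor $\kappa$ in their guarantee can be improved. On the $d$-dimensional cube, that guarantee requires a change of size $d^{-\Omega(d)}$. We determine how large a change the counterfactuals of a population can tolerate, whichever algorithm generates them. For every monotone cost and every distribution on the cube with bounded single-feature density ratios, we prove a guarantee and construct an example that matches it up to constant factors in the margin and in the exponent. Among the $l_q$ costs, a dimension-free guarantee exists exactly when $q<2$. For the $l_1$ cost and uniform data we find the exact exponent: with budget $b$, margin $\tau$ and Lipschitz constant $\gamma$, the tolerable change in high dimension is $\tau\exp(-(2/\pi+o(1))\gamma^2b^2/\tau^2)$. Finally, we show that the general example can arise from relabeling one training point.

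\keywords{Explainable Artificial Intelligence \and Counterfactual Explanation \and Lower Bounds}
\end{abstract}

\section{Introduction}
\subsection{Background}
When a model rejects an application, a counterfactual explanation proposes a nearby input that the model would accept \cite{wachter}. Nearness is measured by a cost, commonly the $l_1$-norm or the $l_2$-norm. Acting on the advice takes time, and the model may be retrained in the meantime. A common precaution is to recommend a point whose score exceeds the threshold by a margin \cite{survey}. The question is how much model change a given margin absorbs.

Ao Xu and Tieru Wu \cite{xuwu} proposed to measure the change from a model $m$ to a model $M$ by $\|m-M\|_{L^2(\mu)}$, where $\mu$ is the data distribution. This quantity ignores the parametrization and can be estimated from unlabeled data. However, counterfactuals are not samples from $\mu$, and all of them may lie in a set of measure zero. Xu and Wu bridge this gap with a density-ratio factor $\kappa$, and they leave its understanding and improvement as an open problem.

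For one fixed counterfactual, a strong dependence on the dimension is unavoidable, because a small ball around it has very little mass. We therefore consider the whole population and ask for the smallest change that invalidates the counterfactuals of half of it. The answer depends on the cost, which does not appear in the guarantee of \cite{xuwu}.

\subsection{Related Works}
Most theory on robustness to model change constrains the parameters; see the survey of Junqi Jiang et al.\ \cite{survey}. Sohini Upadhyay et al.\ \cite{roar} optimize against bounded parameter shifts, and Luca Marzari et al.\ \cite{marzari} give hardness results and sampling certificates for such shifts. Phone Kyaw et al.\ \cite{kyaw} compute optimal robust recourse for generalized linear models. Recent guarantees cover ellipsoidal sets of near-optimal models \cite{ellice} and nearby Bayesian posteriors \cite{duell}. These results do not apply when only an $L^2(\mu)$ bound is known.

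Martin Pawelczyk et al.\ \cite{pawelczyk} work at the population level, but they bound the expected cost of satisfying two classifiers rather than the rate of invalidation. Faisal Hamman et al.\ \cite{hamman} introduced Naturally-Occurring Model Change, which controls the change at each point, and showed that a targeted change can invalidate any one given counterfactual. The closest work is \cite{xuwu}, whose guarantee we recall as Theorem~\ref{thm:xw}. We know of no earlier dimension-free guarantee or matching population lower bound for their notion.

Our proofs compare two kinds of neighborhoods of an arbitrary set. Isoperimetry, as used for adversarial examples \cite{shafahi}, bounds neighborhoods from below, whereas we need upper bounds. The standard route would be a union bound over a net of possible moves. This cannot remove the dimension: for fixed large $b/\varepsilon$, a smallest Euclidean $\varepsilon$-net of the $l_1$-ball of radius $b$ has $d^{\Theta(b^2/\varepsilon^2)}$ points \cite{schutt}.

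We borrow several ideas. Exchanging one coordinate at a time is Lindeberg's method. Comparing Laplace and Gaussian kernels of equal mass follows the peakedness arguments used for sections of convex bodies \cite{kanter,vaaler,meyerpajor}, although we apply it to upper envelopes. Gaussian envelopes and their gradients are familiar from \cite{bgl}. Our effective dimension has the form of the critical information gain of \cite{du}, and random coverings go back to Rogers \cite{rogers}.

\subsection{Contributions of This Paper}
\begin{enumerate}
\item We prove a population guarantee in which $\kappa$ is replaced by a function of an effective dimension of the cost (Theorem~\ref{thm:up}). For every monotone cost, we construct an example showing that only constant factors in the margin and in the exponent can be improved (Theorem~\ref{thm:main}).
\item For the $l_1$ cost, we determine the exact constant in the exponent (Theorem~\ref{thm:l1}).
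\item We realize the general example in the dataset perturbation problem of \cite{xuwu} (Theorem~\ref{thm:gd}).
\end{enumerate}

\section{Preliminaries}
The instance space is $\X=[0,1]^d$. A \emph{model} is a map $\X\to[0,1]$ that is $\gamma$-Lipschitz for the Euclidean norm. It accepts the points where its value is at least $1/2$. We fix a margin $\tau\in(0,1/2]$. We write $\vol$ for Lebesgue measure, $\dist$ for Euclidean distance, and $t_+=\max\{t,0\}$.

\subsection{Counterfactual Explanations}
We describe a cost by the set of moves that an applicant can afford. The only structure we need is that moving less in each feature remains affordable.
\begin{definition}[Budget Set]
A budget set is a nonempty compact set $V\subseteq[-1,1]^d$ such that $(t_1v_1,\ldots,t_dv_d)\in V$ for all $v\in V$ and $t\in[0,1]^d$.
\end{definition}
The basic example is $V_{q,b}=\{v\in[-1,1]^d:\|v\|_q\le b\}$. Feature weights, group costs, sparsity constraints, immutable features and features that can only increase are also covered.
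\begin{definition}[$\tau$-Counterfactual]
Let $m(x)<1/2$. A $\tau$-counterfactual of $x$ is a point $\bar x\in\X$ with $\bar x-x\in V$ and $m(\bar x)\ge1/2+\tau$.
\end{definition}

\subsection{Distributions and Neighborhoods}
\begin{definition}[$\Lambda$-Regular]
A distribution $\mu$ on $\X$ is $\Lambda$-regular if it has a positive density $p$ such that $p(x)\le\Lambda p(x')$ whenever $x$ and $x'$ differ in one coordinate.
\end{definition}
Throughout, $\mu$ is $\Lambda$-regular. The uniform distribution has $\Lambda=1$. Products of densities with ratio at most $\Lambda$ are $\Lambda$-regular, and so are their mixtures. Thus features may be dependent, and $\sup p/\inf p$ may be exponential in $d$.

For a compact set $B\subseteq\X$, define the compact sets
\[
B^\varepsilon=\{x\in\X:\dist(x,B)\le\varepsilon\},\qquad R_V(B)=\{x\in\X:(x+V)\cap B\ne\emptyset\}.
\]
The second set consists of the instances that can afford to reach $B$.

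\section{Main Results}
\subsection{Tolerance to Generally-Occurring Model Change}
\begin{definition}[Generally-Occurring Model Change, \cite{xuwu}]
A random model $M$ is a generally-occurring change of $m$, with parameters $\delta$ and $\nu$, if $\|m-M\|_{L^2(\mu)}$ has mean at most $\delta$ and is $\nu^2$-subgaussian about its mean.
\end{definition}
In particular, $\mathbb E\|m-M\|^2_{L^2(\mu)}\le\delta^2+\nu^2$. A deterministic $M$ qualifies with $\delta=\|m-M\|_{L^2(\mu)}$ and $\nu=0$.

\begin{definition}[Tolerance, Main Concept]
A pair of models $(m,M)$ \emph{strands} $x$ if $m(x)<1/2$, $x$ has a $\tau$-counterfactual, and $M$ rejects all of its $\tau$-counterfactuals. The tolerance $\delta^*(V)$ is the infimum of $\|m-M\|_{L^2(\mu)}$ over the pairs that strand a set of $\mu$-measure at least $1/2$.
\end{definition}
No choice of $\tau$-counterfactual helps a stranded instance. An upper bound on $\delta^*(V)$ therefore limits every algorithm that works with this margin and budget, even one that knows $M$.

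\begin{definition}[Effective Dimension]\label{def:D}
For $\varepsilon>0$, let
\[
D(V,\varepsilon)=\inf\Big\{D>0:\ \sum_{i=1}^d\ln\Big(1+\frac{Dv_i^2}{\varepsilon^2}\Big)\le D\ \text{ for all }v\in V\Big\}.
\]
\end{definition}
This number is finite and nonincreasing in $\varepsilon$. Since $\ln(1+Dz)/D$ is nonincreasing in $D$, the condition holds for every $D>D(V,\varepsilon)$. The definition examines one move at a time, so the number of ways to choose which features to change plays no role.

\subsection{Probabilistic Guarantee and Matching Examples}
We first recall the known guarantee.
\begin{theorem}[\cite{xuwu}]\label{thm:xw}
Fix $\bar x\in\X$. Let $X_1,\ldots,X_k$ be independent samples from $\tilde\mu\ll\mu$, and put $\kappa=\|d\tilde\mu/d\mu\|_{L^2(\mu)}$. Under generally-occurring model change, for all $\varepsilon,\ell>0$, the inequality
\begin{equation}\label{eq:xw}
M(\bar x)>\frac1k\sum_{i=1}^k\big(m(X_i)-\gamma\|\bar x-X_i\|_2\big)-\varepsilon-(\delta+\ell\nu)\kappa
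\end{equation}
fails with probability at most $2e^{-\varepsilon^2k/2}+e^{-\ell^2/2}$.
\end{theorem}

Our bounds use the effective dimension at two scales of order $\tau/\gamma$:
\[
D_0=D\Big(V,\frac{\tau}{13\sqrt\Lambda\,\gamma}\Big),\qquad D_1=D\Big(V,\frac{10\Lambda\tau}{\gamma}\Big).
\]
\begin{theorem}[Population Guarantee]\label{thm:up}
Let $X\sim\mu$ be independent of $M$. Under generally-occurring model change,
\[
\Pr\big(M(\bar x)\le m(\bar x)-\tau\text{ for some }\bar x\in\X\cap(X+V)\big)\le8e^{5D_0}\,\frac{\delta^2+\nu^2}{\tau^2}.
\]
\end{theorem}

\begin{theorem}[Matching Example, Main Theorem]\label{thm:main}
For every $\Lambda$-regular $\mu$ and every budget set $V$ with $D_1\ge3$, some pair of models with $\|m-M\|_{L^2(\mu)}\le2\tau e^{-D_1/8}$ strands a set of measure at least $1-e^{-D_1/4}$. Moreover,
\[
\frac{\tau}{4}\,e^{-5D_0/2}\le\delta^*(V)\le2\tau\,e^{-D_1/8}.
\]
\end{theorem}

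The effective dimension is easy to evaluate for the usual costs.
\begin{proposition}\label{prop:lq}
Let $\varepsilon\le1/2$. If $1\le q<2$ and $\beta=2q/(2-q)$, then
\[
\min\big\{d,\lfloor(b/2\varepsilon)^\beta\rfloor\big\}\le D(V_{q,b},\varepsilon)\le(b/\varepsilon)^\beta .
\]
If $2\le q\le\infty$ and $b\ge2\varepsilon$, then $D(V_{q,b},\varepsilon)\ge d$.
\end{proposition}
\begin{proof}
For $1\le q<2$ we have $\ln(1+z)\le\min\{z,\sqrt z\}\le z^{q/2}$. The sum in Definition~\ref{def:D} is thus at most $D^{q/2}(b/\varepsilon)^q$, which equals $D$ when $D=(b/\varepsilon)^\beta$.

For the lower bounds, let $v$ have $k$ entries equal to $2\varepsilon/\sqrt k$ and the others zero. At $D=k$ the sum is $k\ln5>k$, so $v\in V$ implies $D(V,\varepsilon)\ge k$. It remains to note that $\|v\|_q=2\varepsilon k^{1/q-1/2}$.\qed
\end{proof}
Hence, for $q<2$, the tolerance stays bounded away from zero as $d\to\infty$. For $q\ge2$, it is at most $2\tau e^{-d/8}$ whenever $d\ge3$ and $20\Lambda\tau/\gamma\le\min\{b,1\}$. For $q=1$ we can close the gap in the constants.

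\begin{theorem}[Exact Exponent for the $l_1$ Cost]\label{thm:l1}
Let $\mu$ be uniform, let $\tau\le\gamma/8$, and put $\lambda=\gamma b/\tau$. If $d\ge3\lambda^2$, then
\[
\delta^*(V_{1,b})=\tau\exp\Big(-\Big(\frac2\pi+o(1)\Big)\lambda^2\Big)\qquad\text{as }\lambda\to\infty,
\]
uniformly in the other parameters. In every dimension, Theorem~\ref{thm:up} holds for $V_{1,b}$ with $8e^{5D_0}$ replaced by $\exp((4/\pi+o(1))\lambda^2)$.
\end{theorem}

\textbf{Comparison of the Theorems.}
\begin{enumerate}[i.]
\item Let $\mu$ be uniform. For the right side of (\ref{eq:xw}) to have mean at least $1/2$, we need $\gamma\,\mathbb E\|\bar x-X_1\|_2\le1/2$ and $\delta\kappa\le1/2$. By Markov's inequality, $\tilde\mu$ then gives mass at least $1/2$ to a ball of radius $1/\gamma$. The Cauchy--Schwarz inequality yields $1/2\le\kappa\,(2\pi e/\gamma^2d)^{d/4}$. So Theorem~\ref{thm:xw} requires $\delta\le(2\pi e/\gamma^2d)^{d/4}$, whatever $\tilde\mu$ is. For $q<2$, the requirement of Theorem~\ref{thm:up} does not involve $d$.
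\item Theorem~\ref{thm:xw} concerns one fixed counterfactual and allows any $\mu$. Theorem~\ref{thm:up} concerns a random applicant and needs regularity. In exchange, it covers all affordable counterfactuals of that applicant at once and requires no sampling.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:up}}
The key lemma replaces a Gaussian kernel by a kernel with much heavier tails. Each coordinate is exchanged with no loss at all, which is why the dimension disappears.

\begin{lemma}[Envelope Comparison]\label{lem:env}
Let $B\subseteq\X$ be nonempty and compact, and let $a,\omega>0$. The inequality
\begin{equation}\label{eq:env}
\int\max\Big\{\omega,\ \max_{y\in B}\prod_{i=1}^dK(x_i-y_i)\Big\}\,d\mu(x)\le\int\max\big\{\omega,\ e^{-a\dist(x,B)^2}\big\}\,d\mu(x)
\end{equation}
holds in each of the following cases:
\begin{enumerate}[(a)]
\item $\mu$ is $\Lambda$-regular and $K(v)=(1+\Lambda av^2)^{-5}$;
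\item $\mu$ is uniform, $a=\pi\alpha^2$ with $\alpha>0$, and $K(v)=e^{-2\alpha|v|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotone convergence along finite subsets with dense union, we may assume that $B$ is finite. For $0\le j\le d$, let
\[
F_j(x)=\max\Big\{\omega,\ \max_{y\in B}\prod_{i\le j}K(x_i-y_i)\prod_{i>j}e^{-a(x_i-y_i)^2}\Big\}.
\]
It suffices to show $\int F_j\,d\mu\le\int F_{j-1}\,d\mu$. Fixing all coordinates except the $j$-th reduces this to
\begin{equation}\label{eq:one}
\int_0^1\max\big\{\omega,\max_yf_yK(x-y)\big\}\,p(x)\,dx\le\int_0^1G(x)\,p(x)\,dx,
\end{equation}
where $G(x)=\max\{\omega,\max_yf_ye^{-a(x-y)^2}\}$. Here $y$ runs over a finite list of centers in $[0,1]$ with weights $f_y>0$. In case (a), $p(x)\le\Lambda p(u)$ for all $x,u$. In case (b), $p$ is constant.

\emph{Case (a).} Define the Lipschitz function
\[
w(x)=\max\big\{\sqrt\omega,\ \max_y\sqrt{f_y}\,e^{-a(x-y)^2}\big\}.
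\]
Let $x\in(0,1)$ be a point of differentiability. If $\sqrt\omega$ attains the maximum, then $w'(x)=0$. If a center $y$ attains it, then $w'(x)=-2a(x-y)w(x)$ and $G(x)\ge w(x)^2e^{a(x-y)^2}\ge w(x)^2(1+a(x-y)^2)$. In both situations,
\begin{equation}\label{eq:gain}
G(x)\ge w(x)^2+\frac{w'(x)^2}{4a}.
\end{equation}

Put $\sigma=(8\Lambda a)^{-1/2}$. We claim that
\begin{equation}\label{eq:K}
K(v)\le\max\big\{e^{-2av^2},\ (1+|v|/\sigma)^{-3}\big\}.
\end{equation}
Let $z=\Lambda av^2$. If $z\le2$, concavity gives $5\ln(1+z)\ge2z\ge2av^2$. If $z\ge2$, then $1+|v|/\sigma=1+\sqrt{8z}\le3\sqrt{1+z}\le(1+z)^{3/2}$. This proves (\ref{eq:K}).

For $x\ne y$, write $t=|x-y|/\sigma$ and $g=(1+t)^{-3}$. Two applications of the Cauchy--Schwarz inequality give
\[
g\,w(y)^2\le w(x)^2+\frac{g}{1-g}\big(w(y)-w(x)\big)^2\le w(x)^2+\frac{g\,|x-y|}{1-g}\Big|\int_x^yw'(u)^2du\Big|.
\]
The last coefficient equals $\sigma/(3+3t+t^2)\le\sigma/(1+t)^2$, and $|x-u|\le|x-y|$ on the range of integration. Hence $g\,w(y)^2\le H(x)$, where
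\[
H(x)=w(x)^2+\int_0^1\frac{\sigma\,w'(u)^2}{(1+|x-u|/\sigma)^2}\,du .
\]
Now $f_y\le w(y)^2$, while both $\omega$ and $f_ye^{-2a(x-y)^2}$ are at most $w(x)^2$. By (\ref{eq:K}), the maximum on the left of (\ref{eq:one}) is therefore at most $H(x)$. Using $p(x)\le\Lambda p(u)$ and integrating first in $x$, we get
\[
\int_0^1Hp\le\int_0^1w^2p+2\Lambda\sigma^2\int_0^1(w')^2p .
\]
Since $2\Lambda\sigma^2=1/(4a)$, inequality (\ref{eq:gain}) gives (\ref{eq:one}).

\emph{Case (b).} Call $T_y(x)=f_ye^{-2\alpha|x-y|}$ the tent at $y$. If $T_{y'}(y)\ge T_y(y)$ for another center $y'$, then $T_{y'}\ge T_y$ everywhere by the triangle inequality. Deleting $y$ then preserves the left side of (\ref{eq:one}) and does not increase the right side. So we may assume that each tent is strictly the highest at its own center.

A tent that is highest at $x$ remains highest between $x$ and its center, because its logarithm grows at the maximal rate $2\alpha$ in that direction. Thus $[0,1]$ splits into intervals, one around each center $y$, on which $T_y$ is highest. Split each interval at its center, and bound $G$ from below using that center alone. It remains to prove, for all $f,r>0$, that
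\begin{equation}\label{eq:cell}
\int_0^r\Big(\max\{\omega,fe^{-\pi\alpha^2v^2}\}-\max\{\omega,fe^{-2\alpha v}\}\Big)dv\ge0 .
\end{equation}
The integrand is nonnegative up to $v_0=2/(\pi\alpha)$ and nonpositive afterwards, so it suffices to treat $r=\infty$. If $\omega\ge fe^{-2\alpha v_0}$, the integrand vanishes after $v_0$. Otherwise it is everywhere at least $f(e^{-\pi\alpha^2v^2}-e^{-2\alpha v})$. Both kernels have integral $1/(2\alpha)$ over $[0,\infty)$, and (\ref{eq:cell}) follows.\qed
\end{proof}

\begin{lemma}[Expansion Bound]\label{lem:exp}
For every budget set $V$, compact $B\subseteq\X$ and $\varepsilon>0$,
\[
\mu(R_V(B))\le2\exp\big(5D(V,\varepsilon/\sqrt{10\Lambda})\big)\,\mu(B^\varepsilon).
\]
\end{lemma}
\begin{proof}
Assume $B\neq\emptyset$ and take $D>D(V,\varepsilon/\sqrt{10\Lambda})$. Apply Lemma~\ref{lem:env}(a) with $a=10D/\varepsilon^2$ and $\omega=e^{-10D}$. Every $v\in V$ satisfies $\prod_iK(v_i)\ge e^{-5D}=\sqrt\omega$. The right integrand in (\ref{eq:env}) is at most $1$, and it equals $\omega$ outside $B^\varepsilon$. Hence
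\[
(\sqrt\omega-\omega)\,\mu(R_V(B))\le(1-\omega)\,\mu(B^\varepsilon).
\]
Since $(1-\omega)/(\sqrt\omega-\omega)\le2e^{5D}$, letting $D$ decrease proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:up}]
Condition on $M$. Let $B=\{m-M\ge\tau\}$ and $\varepsilon=\tau/(4\gamma)$. The event in question is $X\in R_V(B)$. As $m-M$ is $2\gamma$-Lipschitz, it is at least $\tau/2$ on $B^\varepsilon$. Therefore $\mu(B^\varepsilon)\le4\|m-M\|^2_{L^2(\mu)}/\tau^2$. Lemma~\ref{lem:exp} and $4\sqrt{10}<13$ give
\begin{equation}\label{eq:det}
\mu(R_V(B))\le8e^{5D_0}\,\|m-M\|^2_{L^2(\mu)}/\tau^2 .
\end{equation}
Taking the expectation over $M$ finishes the argument.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first turn a set that is easy to reach, but has a small Euclidean neighborhood, into a pair of models.

\begin{lemma}[From Sets to Models]\label{lem:models}
Let $B\subseteq\X$ be nonempty and compact, and let $\zeta\in(0,1]$. There is a pair of models that strands every point of $R_V(B)\setminus B^{\tau/\gamma}$ and satisfies
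\begin{equation}\label{eq:diff}
m(x)-M(x)=\big((1+\zeta)\tau-2\gamma\dist(x,B)\big)_+ .
\end{equation}
In particular, $\|m-M\|^2_{L^2(\mu)}\le4\tau^2\mu(B^{\varepsilon})$ for $\varepsilon=(1+\zeta)\tau/(2\gamma)$.
\end{lemma}
\begin{proof}
Take
\[
m=\big(\tfrac12+\tau-\gamma\dist(\cdot,B)\big)_+,\qquad M=\min\big\{m,\ \tfrac12-\zeta\tau+\gamma\dist(\cdot,B)\big\}.
\]
Both are $\gamma$-Lipschitz with values in $[0,1]$, and (\ref{eq:diff}) holds. The model $m$ rejects exactly the points outside $B^{\tau/\gamma}$. It reaches $1/2+\tau$ exactly on $B$, where $M<1/2$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Every stranded point lies in $R_V(\{m-M\ge\tau\})$. So (\ref{eq:det}) gives the lower bound on $\delta^*(V)$.

For the example, put $\varepsilon_1=10\Lambda\tau/\gamma$. The condition in Definition~\ref{def:D} fails for every $D\in(0,D_1)$. By compactness, some $v\in V$ satisfies
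\begin{equation}\label{eq:witness}
\sum_{i=1}^d\ln(1+D_1v_i^2/\varepsilon_1^2)\ge D_1 .
\end{equation}
If $v_i\ne0$, let $n_i=\lceil1/|v_i|\rceil\le2/|v_i|$ and $Z_i=\{0,1/n_i,2/n_i,\ldots,1\}$. If $v_i=0$, let $Z_i=[0,1]$. Put $B=\prod_iZ_i$. Any $x_i\in[0,1]$ reaches $Z_i$ by moving at most $|v_i|$ in the direction of $v_i$. Thus $R_V(B)=\X$.

Let $X\sim\mu$. For $v_i\ne0$, the variable $U_i=2n_i\dist(X_i,Z_i)$ lies in $[0,1]$. Given the other coordinates, $X_i$ has density at most $\Lambda$, and hence so does $U_i$. Using $e^{-z}\le(1+2z/3)^{-3/2}$, we obtain, for $s\ge0$,
\begin{align*}
\mathbb E\big[e^{-sU_i^2}\mid(X_j)_{j\ne i}\big]&\le\Lambda\int_0^{1/\Lambda}e^{-su^2}du\\
&\le\int_0^1\Big(1+\frac{2su^2}{3\Lambda^2}\Big)^{-3/2}du=\Big(1+\frac{2s}{3\Lambda^2}\Big)^{-1/2}.
\end{align*}
Also $\dist(X,B)^2\ge\sum_{i:v_i\neq0}v_i^2U_i^2/16$. Put $t=24\Lambda^2D_1/\varepsilon_1^2=0.24\,D_1\gamma^2/\tau^2$. We apply Markov's inequality, remove the factors one at a time with the conditional bound, and use (\ref{eq:witness}):
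\begin{equation}\label{eq:small}
\mu(B^{\tau/\gamma})\le e^{t\tau^2/\gamma^2}\,\mathbb E\,e^{-t\dist(X,B)^2}\le e^{0.24D_1}\prod_{i=1}^d\Big(1+\frac{D_1v_i^2}{\varepsilon_1^2}\Big)^{-1/2}\le e^{-D_1/4}.
\end{equation}
Lemma~\ref{lem:models} with $\zeta=1$ provides the required pair. Since $e^{-3/4}<1/2$, this pair also gives the upper bound on $\delta^*(V)$.\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:l1}}
In this subsection $\mu=\vol$. One application of Lemma~\ref{lem:env}(b), in the manner of Lemma~\ref{lem:exp}, loses a factor of four in the exponent. To avoid this loss, we exchange the coordinates in $n$ groups and adapt the kernel to the Euclidean radius that remains.

Define $c_0=0$ and $c_j=1+\sqrt{1+c_{j-1}^2}$. For $j\ge1$ we have $c_j\ge2$ and $c_{j-1}^2=c_j^2-2c_j$. Moreover, $c_j\ge j$, so $c_j-c_{j-1}\to1$ and $c_n/n\to1$.

\begin{lemma}[Balanced Moves]\label{lem:phase}
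Let $I_1,\ldots,I_n$ partition the coordinates, with empty parts allowed. Let $t>0$, $t'=(1+1/n)t$, and $W=\{v\in[-1,1]^d:\|v_{I_j}\|_1\le t\text{ for all }j\}$. For every compact $B\subseteq\X$ and $\varepsilon>0$,
\[
\vol(R_W(B))\le(n+1)^n\exp\Big(\frac{c_n^2t'^2}{\pi\varepsilon^2}\Big)\vol(B^\varepsilon).
\]
\end{lemma}
\begin{proof}
For $0\le j\le n$ and $0<\rho\le\varepsilon^2$, let $S_j(\rho)$ be the set of $x\in\X$ for which some $y\in B$ satisfies
\begin{equation}\label{eq:hybrid}
\|(x-y)_{I_l}\|_1\le t\ \text{ for all }l\le j,\qquad\sum_{l>j}\|(x-y)_{I_l}\|_2^2\le\varepsilon^2-\rho .
\end{equation}
Since $S_n(\varepsilon^2)=R_W(B)$, it suffices to prove by induction on $j$ that, for all $\rho$,
\begin{equation}\label{eq:ind}
\vol(S_j(\rho))\le(n+1)^j\exp\Big(\frac{c_j^2t'^2}{\pi\rho}\Big)\vol(B^\varepsilon).
\end{equation}
The case $j=0$ holds because $S_0(\rho)\subseteq B^\varepsilon$. For $j\ge1$, put
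\[
\alpha=\frac{c_jt'}{\pi\rho},\qquad r_0=\frac{2\rho}{c_j}\le\rho,\qquad\omega=e^{-2\alpha t'}=e^{-\pi\alpha^2r_0}.
\]

Fix the coordinates of $x$ outside $I_j$. Let $C$ be the compact set of restrictions $y_{I_j}$ of those $y\in B$ that satisfy all constraints of (\ref{eq:hybrid}) not involving $I_j$. Then $x\in S_j(\rho)$ exactly when $x_{I_j}$ is within $l_1$-distance $t$ of $C$. Furthermore, if $\dist(x_{I_j},C)^2\le r<\rho$, then $x\in S_{j-1}(\rho-r)$.

Whenever $C\ne\emptyset$, apply Lemma~\ref{lem:env}(b) to $C$ in $[0,1]^{I_j}$; the lemma is trivial if $I_j$ is empty. Subtract $\omega$ from both sides and use
\[
(e^{-\pi\alpha^2s}-\omega)_+=\int_0^{r_0}\pi\alpha^2e^{-\pi\alpha^2r}\,\mathbb I(s\le r)\,dr\qquad(s\ge0).
\]
Integrating over the fixed coordinates gives
\[
(e^{-2\alpha t}-\omega)\vol(S_j(\rho))\le\int_0^{r_0}\pi\alpha^2e^{-\pi\alpha^2r}\vol(S_{j-1}(\rho-r))\,dr .
\]
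We have $e^{-2\alpha t}-\omega\ge2\alpha(t'-t)\omega=2\alpha t'\omega/(n+1)$ and $\pi\alpha^2r_0=2\alpha t'$. Therefore
\[
\vol(S_j(\rho))\le(n+1)\sup_{0\le r<r_0}e^{2\alpha t'-\pi\alpha^2r}\vol(S_{j-1}(\rho-r)).
\]
Insert the induction hypothesis, and write $z=r/\rho<z_0=2/c_j$. Because $c_{j-1}^2=c_j^2(1-z_0)$, the resulting exponent is
\[
2\alpha t'-\pi\alpha^2r+\frac{c_{j-1}^2t'^2}{\pi(\rho-r)}=\frac{c_j^2t'^2}{\pi\rho}\Big(z_0-z+\frac{1-z_0}{1-z}\Big).
\]
The expression in parentheses equals $1-z(z_0-z)/(1-z)\le1$, which proves (\ref{eq:ind}).\qed
\end{proof}

\begin{lemma}[Sharp $l_1$ Expansion]\label{lem:sharp}
As $b/\varepsilon\to\infty$, uniformly in $d$ and in compact $B\subseteq\X$,
\[
\vol(R_{V_{1,b}}(B))\le\exp\Big((1+o(1))\frac{b^2}{\pi\varepsilon^2}\Big)\vol(B^\varepsilon).
\]
\end{lemma}
\begin{proof}
Fix $n\ge2$. Let $V'$ consist of the vectors of $V_{1,b}$ with at most $n^4$ nonzero entries. Let $V''$ consist of those with $\|v\|_\infty\le b/n^4$. Both are budget sets. Performing first the entries of a move that exceed $b/n^4$ in absolute value shows that $R_{V_{1,b}}(B)\subseteq R_{V'}(R_{V''}(B))$.

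We first remove the large entries. Once $b/\varepsilon$ is large in terms of $n$, the value $D=b/\varepsilon$ satisfies $n^4\ln(1+10n^2Db^2/\varepsilon^2)\le D$. Lemma~\ref{lem:exp}, for $V'$ and radius $\varepsilon/n$, then gives
\[
\vol(R_{V_{1,b}}(B))\le2e^{5b/\varepsilon}\vol\big(R_{V''}(B)^{\varepsilon/n}\big)\le2e^{5b/\varepsilon}\vol(R_{V''}(A)),
\]
where $A=B^{\varepsilon/n}$. To check the second inequality, suppose that $\|x-u\|_2\le\varepsilon/n$ and $u+v\in B$ with $v\in V''$. Let $x'$ be $x+v$ clipped coordinatewise to $[0,1]$. Clipping is $1$-Lipschitz and fixes $u+v$, so $x'\in A$. It only shortens each entry of the move, so $x'-x\in V''$.

Next, assign the coordinates independently and uniformly to $I_1,\ldots,I_n$. For $v\in V''$, the variable $\|v_{I_j}\|_1$ has mean at most $b/n$ and variance at most $\|v\|_2^2/n\le b^2/n^5$. Put $t=b/n+b/n^{3/2}$. By Chebyshev's inequality and a union bound, $v$ belongs to the set $W$ of Lemma~\ref{lem:phase} with probability at least $1-1/n\ge1/2$. By averaging, some partition satisfies $\vol(R_{V''}(A))\le2\vol(R_W(A))$.

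Finally, apply Lemma~\ref{lem:phase} to $A$ with radius $(1-1/n)\varepsilon$. We obtain
\[
\vol(R_{V_{1,b}}(B))\le4(n+1)^n\exp\Big(\frac{5b}{\varepsilon}+C_n^2\frac{b^2}{\pi\varepsilon^2}\Big)\vol(B^\varepsilon),
\]
where $C_n=\frac{c_n}{n}\cdot\frac{n+1}{n-1}\,(1+n^{-1/2})\to1$. Let $b/\varepsilon\to\infty$ and then $n\to\infty$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:l1}]
\emph{The guarantee.} Let $B=\{m-M\ge\tau\}$ and $\varepsilon=(1-1/\lambda)\tau/(2\gamma)$. Then $m-M\ge\tau/\lambda$ on $B^\varepsilon$, and $b/\varepsilon=(2+o(1))\lambda$. By Lemma~\ref{lem:sharp},
\[
\vol(R_{V_{1,b}}(B))\le\exp\big((4/\pi+o(1))\lambda^2\big)\cdot\lambda^2\|m-M\|^2_{L^2(\mu)}/\tau^2 .
\]
The factor $\lambda^2$ is absorbed in the exponent. As with (\ref{eq:det}), this proves the second assertion and the lower bound on $\delta^*(V_{1,b})$.

\emph{The example.} Put $k=\lceil8\lambda^2/\pi\rceil$, which is less than $d$ for large $\lambda$. Put $b'=b-8\tau/\gamma=(1-8/\lambda)b$. Let $Q\subseteq\mathbb R^k$ be the $l_1$-ball of radius $b'$, and let $P=[0,1]^k+Q$. Splitting $P$ according to which coordinates leave $[0,1]$, and using $b\le\lambda$, we get
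\[
\vol(P)=\sum_{j=0}^k\binom kj\frac{(2b')^j}{j!}\le\sum_{j\ge0}\frac{(2bk)^j}{(j!)^2}\le e^{2\sqrt{2bk}}=e^{o(k)}.
\]
Draw $N=\lceil2\vol(P)/\vol(Q)\rceil$ independent uniform points of $P$. A given $x\in[0,1]^k$ has none of them in $x+Q$ with probability at most $e^{-2}<1/4$. Fix an outcome for which such $x$ have volume at most $1/4$. Clip the points to $[0,1]^k$ and call the resulting set $Y$. Clipping does not increase their $l_1$-distance to any point of the cube.

We use one more coordinate to ensure that most instances are rejected. Let $n=\lfloor\gamma/(8\tau)\rfloor\ge1$ and $Z=\{0,1/n,\ldots,1\}$. The distance from a uniform point of $[0,1]$ to $Z$ is uniform on $[0,1/(2n)]$, and $4\tau/\gamma\le1/(2n)\le8\tau/\gamma$. Hence $B=Y\times Z\times[0,1]^{d-k-1}$ satisfies
\[
\vol(R_{V_{1,b}}(B))\ge3/4,\qquad\vol(B^{\tau/\gamma})\le1/4 .
\]
The pair of Lemma~\ref{lem:models} with $\zeta=1/\lambda$ thus strands at least half of the population. Its radius is $\varepsilon=(1+\zeta)\tau/(2\gamma)=(1+o(1))b/(2\lambda)$. By Stirling's formula,
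\[
\vol(B^\varepsilon)\le N\frac{\pi^{k/2}\varepsilon^k}{\Gamma(k/2+1)}\le e^{o(k)}\Big(\frac{\varepsilon}{b'}\sqrt{\frac{\pi k}{2e}}\Big)^k=e^{-k/2+o(k)}.
\]
Consequently $\|m-M\|_{L^2(\mu)}\le2\tau e^{-k/4+o(k)}=\tau\exp(-(2/\pi+o(1))\lambda^2)$.\qed
\end{proof}

\section{Case Study: Dataset Perturbation Problem}
\subsection{Problem Setting and Assumptions}
We now check that the example of Theorem~\ref{thm:main} is not excluded by the retraining model of \cite{xuwu}. In that model, two datasets $S_1,S_2$ of size $n$ differ only in their last $r$ examples. From a common starting point, one pass of the updates $\theta_{t+1}=\theta_t-\eta_t\nabla_\theta f(\theta_t,z_t)$ produces $m$ from $S_1$ and $M$ from $S_2$. Write $c_\theta$ for the predictor with parameter $\theta$.

\paragraph{Assumption 1.} Each $c_\theta$ is $\gamma$-Lipschitz.

\paragraph{Assumption 2.} For each $z=(x,y)$, the loss $f(\cdot,z)$ is convex, smooth and $L$-Lipschitz, and $|f(\theta,z)-f(\theta',z)|\ge\xi\,|c_\theta(x)-c_{\theta'}(x)|$.

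\medskip
For step sizes at most twice the inverse of the smoothness constant, the proof of Theorem~3 in \cite{xuwu} shows that
\begin{equation}\label{eq:gd}
\sup_x|m(x)-M(x)|\le\frac{2L^2}{\xi}\sum_{t=n-r+1}^n\eta_t .
\end{equation}

\subsection{Theoretical Result}
\begin{theorem}[Realization by Gradient Descent]\label{thm:gd}
Let $D_1\ge3$ and $1\le r\le n$. There are a model family and a loss satisfying Assumptions 1 and 2, a starting point, step sizes and a point $x_0\in\X$ with the following property. Draw the shared inputs independently from $\mu$, with arbitrary labels in $\{0,1\}$. Let the last $r$ examples be $(x_0,1)$ in $S_1$ and $(x_0,0)$ in $S_2$. With probability at least $1-ne^{-D_1/4}$, training returns the pair of Theorem~\ref{thm:main}, and (\ref{eq:gd}) holds with equality.
\end{theorem}
\begin{proof}
Take $B,m,M$ from the proof of Theorem~\ref{thm:main}, and pick $x_0\in B$. By (\ref{eq:diff}), the function $\varphi=(m-M)/(2\tau)$ takes values in $[0,1]$, equals $1$ on $B$, and vanishes outside $B^{\tau/\gamma}$. For $\theta\in[0,2\tau]$, let $c_\theta=M+\theta\varphi$. This is a convex combination of $m$ and $M$, so Assumption 1 holds.

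For $y\in\{0,1\}$, the loss $f(\theta,z)=|y-c_\theta(x)|$ is affine in $\theta$, with slope $(1-2y)\varphi(x)$. So Assumption 2 holds with $L=\xi=1$ and any smoothness constant.

Let $\theta_1=\tau$ and $\eta_t=\tau/r$. By (\ref{eq:small}), with the stated probability no shared input lies in $B^{\tau/\gamma}$. The shared examples then leave $\theta$ unchanged. The last $r$ steps end at $\theta=2\tau$ on $S_1$ and at $\theta=0$ on $S_2$. These parameters give $m$ and $M$, and both sides of (\ref{eq:gd}) equal $2\tau$.\qed
\end{proof}
The model family is built for this purpose, so the theorem concerns what the assumptions permit rather than typical training. For the Euclidean cost, they permit one relabeled example to strand all but an $e^{-\Omega(d)}$ fraction of the population while moving the model by only $e^{-\Omega(d)}$ in $L^2(\mu)$.

\section{Conclusion}
We have determined how much generally-occurring model change the counterfactuals of a population can tolerate, up to constant factors in the margin and in the exponent. The answer is exponential in an effective dimension of the cost. It does not deteriorate with the number of features for $l_q$ costs with $q<2$, whereas no such guarantee is possible for $q\ge2$. For the $l_1$ cost and uniform data, the constant in the exponent is exactly $2/\pi$.

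\textbf{Future Work.} We do not know the exact constant for $1<q<2$. Costs that are not monotone in the features, such as general Mahalanobis distances, are not covered by our examples. Gaussian data on $\mathbb R^d$ would need a different statement, because Lemma~\ref{lem:exp} fails there. Indeed, for $B=\{x:\max_ix_i\ge\sqrt{2\ln d}+2\varepsilon\}$, the standard Gaussian measure of $B^\varepsilon$ tends to zero, yet a fraction $1-o(1)$ of the population reaches $B$ by changing one feature by at most $3\varepsilon$.

\end{document}
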